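# Learning DNF Formulae under Arbitrary Distributions Needs Time $n^{(\log n)^{1+\Omega(1)}}$ if Random CSPs Are Hard to Refute

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-size DNF formulae can be learned in time $n^{O(\log n)}$ under the uniform distribution. In this paper we ask whether this time is attainable under arbitrary distributions, and give a conditional negative answer. We assume that quasi-polynomial-size circuits cannot refute two kinds of random instances of constant arity: $k$-SAT with $N^{\Omega(k)}$ clauses on $N$ variables, and one fixed constraint satisfaction problem at a density slightly below its spectral threshold. Sum-of-squares algorithms provably fail on both. Under these assumptions we show that learning DNF formulae from random examples needs time $n^{(\log n)^{1+c}}$ for an absolute constant $c>0$, whatever hypotheses the learner outputs. More generally, learning circuits of depth $d$ needs time $n^{(\log n)^{d-1+c}}$ for every fixed $d\ge2$. Thus, under the assumptions, distribution-free learning is super-polynomially harder than uniform-distribution learning at every such depth.

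**1998 ACM Subject Classification** F.1.1 Models of Computation

**Keywords and phrases** PAC Learning, Agnostic Learning, DNF Formulae, Random CSPs

## 1 Introduction

The complexity of learning DNF formulae has been open since the PAC model was proposed [26]. In this model the learner sees pairs $(x,f(x))$, where $x\in\{0,1\}^n$ comes from an unknown distribution, and must predict $f$ on new points. For polynomial-size DNF formulae, [20] gives an algorithm running in time $2^{\tilde O(n^{1/3})}$.

Much better bounds hold when the distribution is uniform. There DNF formulae are learnable in time $n^{O(\log n)}$ [28]. The Low Degree Algorithm [23], analyzed with the bound of [8], learns polynomial-size circuits of depth $d$ to constant error in time $n^{O((\log n)^{d-1})}$. For decision trees, time $n^{O(\log n)}$ suffices under every distribution [14].

In the agnostic model [18] the labels are arbitrary, and the learner competes with the least error opt attained in the class. Using the $l_1$-regression of [17], Ding [13] learns $s$-term DNF formulae to error $\mathrm{opt}+\epsilon$ under arbitrary distributions in time $n^{O(\sqrt n\, s\log s\log^2(1/\epsilon))}$. For constant $\epsilon$, [9] lowers the exponent to $\tilde O(\sqrt n\,s^{1/4})$. These bounds are again far from those for the uniform distribution. This raises the question of whether arbitrary distributions are really harder.

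Earlier lower bounds do not answer it. Polynomial time is ruled out under average-case assumptions in [11, 12], and time $n^{o(\log n/(\log\log n)^2)}$ is ruled out under exponential hardness of LWE in [27]. The $n^{\Omega(\log n)}$ bound for statistical queries [7] and the cryptographic bounds for larger depths [5, 19] hold already for the uniform distribution, so they cannot separate the two settings. The exponential sign-rank bound of [24] applies only to learners that use a fixed feature space.

### 1.1 Our Results

We separate the two settings under two assumptions about random constraint satisfaction problems (CSPs) on $N$ variables. Both are stated precisely in Section 2.3. They say that circuits of quasi-polynomial size cannot do the following.

- Certify an upper bound on the value that is below what a $t$-wise uniform distribution attains, given $N^{(1/2-\gamma)t}$ random constraints with a fixed predicate over a fixed alphabet (Assumption 4).
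- Refute random $k$-SAT with $N^{\beta k}$ clauses, for some $\beta>0$ and all large constants $k$ (Assumption 5).

▶ **Theorem 1.** *There is an absolute constant $c>0$ for which the following holds under Assumptions 4 and 5. For all constants $d\ge2$ and $\alpha>0$, no algorithm weakly learns read-once formulae of depth $d$ with at most $n^\alpha$ literals, from random examples under arbitrary distributions, in time*
$$n^{(\log n)^{d-1+c}}.$$
*For $d=2$ this holds already for monotone DNF formulae.*

To our knowledge this is the first lower bound of order $n^{\omega(\log n)}$ against unrestricted learners for DNF formulae. Under the same assumptions it has two consequences. First, learning DNF formulae has no polynomial-time reduction to its uniform-distribution case or to learning decision trees, since both take time $n^{O(\log n)}$. Second, the hard examples have $\mathrm{opt}=0$. So the bound applies to every agnostic learner with error $O(\mathrm{opt})+1/4$, including in the range $s<\sqrt n$ treated in [13].

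Our constant $c$ is below $10^{-6}$, and we have not optimized it. The theorem does not exclude quasi-polynomial time with a larger power of $\log n$.

**Our Techniques.** The reductions of [11, 12] store a hidden assignment in the target formula, and each example asks for the value of a local predicate on it. A polynomial-size DNF formula can evaluate an arbitrary predicate on $O(\log n)$ positions of an assignment of length $n$. This gives $n^{O(\log n)}$ different questions. To go further, we make a single conjunction over $n$ variables behave as if it stored an assignment of length $n^{(\log n)^{\Omega(1)}}$.

The tool is a layer of monotone gates that turns $N$ hidden symbols into about $N^\kappa$ hidden bits, where each output 1 is certified by only $w<\kappa$ inputs. After $h$ layers there are about $N^{\kappa^h}$ outputs but only about $N^{w^h}$ possible certificates. We introduce one variable for each certificate. The event that an output is 0 then becomes a conjunction, and the same conjunction serves all outputs.

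For such a layer to be hard, we need a DNF formula of width $w$ that is almost always true on independent inputs, yet almost always false under some $t$-wise independent distribution with $t>2w$. We use an OR of many copies of an AND of $w$ ORs. The moments of the number of satisfied terms come from atypical inputs, which lets us remove the typical satisfying inputs without changing any $t$-wise marginal. Our formula also tolerates noise in its inputs. So errors do not accumulate, and one predicate serves all layers.

Several ingredients come from earlier work. Turning a learner into a refuter is due to [10]. Mixing given constraints with fresh ones, and encoding violated clauses by conjunctions, are from [11]. Composing local generators to gain stretch is standard (see [4]), and hiding a long seed under a short key appears in [16]. Multiplying a function of high order by a polynomial that vanishes on a few levels is a device from [25]. What we add is the formula above and its use to gain on the number of certificates in every layer.

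### 1.2 Organization

Section 2 gives the definitions and the assumptions. Section 3 constructs the DNF formula of width $w$, and is unconditional. Section 4 builds the layers and proves Theorem 1.

## 2 Preliminaries

### 2.1 Basic Notions

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. Formulae have AND and OR gates of unbounded fan-in, with literals at the leaves. A formula is *read-once* if no variable occurs twice. A monotone function has *width* $w$ if it is an OR of ANDs of at most $w$ variables each. On boolean vectors, $\vee$, $\wedge$, $\neg$ and $\le$ act coordinatewise.

Let $\mu_p$ be the distribution of independent bits of mean $p$, and let $\mu=\mu_{1/10}$. A real function $\phi$ on a boolean cube has *order at least* $u$ if $\mathbf E_\mu[\phi f]=0$ for every polynomial $f$ of degree less than $u$. Orders add under products of functions of disjoint variables. Multiplying by a polynomial of degree $r$ lowers the order by at most $r$.

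### 2.2 Weak Learning

▶ **Definition 2.** (Weak Learning). An algorithm weakly learns a class $\mathcal C$ in time $T$ if the following holds for every $f\in\mathcal C$ on $n$ variables and every distribution $D$. Given independent examples $(x,f(x))$ with $x\leftarrow D$, it runs in time $T(n)$, and with probability at least $2/3$ it outputs $f'$ with $\Pr_{x\leftarrow D}[f'(x)\ne f(x)]\le1/2-1/T(n)$. The hypothesis $f'$ may be any program that can be evaluated in time $T(n)$.

By clocking the learner and its hypothesis, we may assume that these time bounds hold on all sequences of examples.

### 2.3 Random Constraint Satisfaction Problems

Consider $N$ variables with values in $\mathbf Z_q$. An *atom* is a pair $(i,a)\in[N]\times\mathbf Z_q$. It is *true* under an assignment $\sigma$ if $\sigma_i=a$. Let $\chi(\sigma)\in\{0,1\}^{qN}$ be the indicator vector of the true atoms.

Fix a predicate $P:\mathbf Z_q^K\to\{0,1\}$. A *constraint* is a tuple $C=((i_1,a_1),\dots,(i_K,a_K))$ of atoms on distinct variables. It is satisfied by $\sigma$ if $P(\sigma_{i_1}-a_1,\dots,\sigma_{i_K}-a_K)=1$. For a vector $v$ indexed by atoms, $v|_C\in\{0,1\}^K$ lists its entries on $C$. The problem $k$-SAT is the case $q=2$, $K=k$, in which a constraint (a clause) asks that one of its atoms be true.

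An *instance* is a list of constraints. Its *value* is the largest fraction of them that one assignment satisfies. In a *random* instance the constraints are independent and uniform.

▶ **Definition 3.** (Refuter). Fix the numbers of variables and constraints. A $\zeta$-refuter is a circuit that outputs 0 on every instance of value at least $\zeta$, and outputs 1 on a random instance with probability at least $1/2$.

A distribution on $\mathbf Z_q^K$ is *$t$-wise uniform* if any $t$ of its coordinates are jointly uniform.

▶ **Assumption 4.** *Fix a predicate $P$ on $\mathbf Z_q^K$, a $t$-wise uniform distribution $\pi$ with $t\ge2$, a number $\zeta<\Pr_\pi[P=1]$ and $\gamma>0$. For every constant $C$ and all large $N$, there is no $\zeta$-refuter of size $2^{(\log N)^C}$ for $N$ variables and at most $N^{(1/2-\gamma)t}$ constraints.*

▶ **Assumption 5.** *There is $\beta\in(0,1)$ such that the following holds for all large constants $k$. For every constant $C$ and all large $N$, there is no 1-refuter of size $2^{(\log N)^C}$ for $k$-SAT with $N$ variables and at most $N^{\beta k}$ clauses.*

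Assumption 5 is a quantitative, non-uniform form of the assumption of [11]. Assumption 4 is an analogue, at polynomial densities, of the hypotheses of [6, 15]. We use it for a single predicate, with $q=10$ and $\gamma=10^{-5}$. By [22, Theorems 1.1, 1.2 and Remark 1.3], sum-of-squares needs degree $N^{\Omega(1)}$ for both tasks, where in the second we take $\beta<1/2$.

Assumption 4 is more demanding than the assumptions used to exclude polynomial time, because its density is close to the threshold $N^{(t+1)/2}$ of the spectral algorithms in [3]. Assumptions of this kind need care. A more sweeping one from [10] was disproved in [3], and sum-of-squares is not optimal for dense linear systems [21]. Neither result applies to the range assumed here.

## 3 A Narrow DNF Formula That Is Not Fooled

In this section we construct the formula used in each layer. Section 3.1 states its properties. Section 3.2 builds a function of high order, and Section 3.3 turns that function into a distribution.

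### 3.1 Goal and Notations

Let $j$ be a sufficiently large absolute constant, and put
$$w=40000j,\qquad t=2w+4j,\qquad \delta=2^{-j},\qquad \eta=\delta^{1/3}.$$

View $z\in\{0,1\}^{2w}$ as $w$ pairs of bits. Call a pair *empty*, *single* or *double* if it has zero, one or two 1's. Under $\mu$ these types have probabilities $0.81$, $0.18$ and $0.01$. Let $\mathrm{emp}(z)$ and $\mathrm{dbl}(z)$ count the empty and the double pairs.

Let $G(z)=1$ if no pair is empty, and $G(z)=0$ otherwise. Put $\rho=\Pr_\mu[G=1]=0.19^w$. With $M=\lceil j/\rho\rceil$ and $K=2wM$, define $F:\{0,1\}^K\to\{0,1\}$ by
$$F(z^1,\dots,z^M)=G(z^1)\vee\dots\vee G(z^M).$$
Then $F$ is monotone and has width $w$.

▶ **Proposition 6.** *The function $F$ has the following properties.*

1. *If $p\ge(1-2\eta)/10$, then $\Pr_{z\leftarrow\mu_p}[F(z)=0]\le\eta/2$.*
2. *There is a distribution $\pi$ on $\{0,1\}^K$ that agrees with $\mu$ on every set of $t$ coordinates, and such that for independent $z\leftarrow\pi$ and $e\leftarrow\mu_\eta$,*
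$$\Pr[F(z\vee e)=1]\le\eta^2/100.$$

### 3.2 A Function of High Order

Given $G=1$, a pair is double with probability $1/19<0.053$. So the set
$$A^*=\{z:\ \mathrm{emp}(z)\le2,\ \ \mathrm{dbl}(z)\le0.059w\}$$
contains the typical satisfying inputs of $G$, together with some near misses.

▶ **Claim 7.** *There is a function $\phi:\{0,1\}^{2w}\to[-\delta,1+\delta]$ of order at least $w+2j+1$ such that $\phi\ge1-\delta$ on $A^*$.*

**Proof.** Let $\theta=19/81$. Define two functions of a pair $(z_1,z_2)$ as follows.

| | empty | single | double |
|---|---|---|---|
| $f_0$ | $-\theta$ | $1$ | $1$ |
| $f_1$ | $1/27$ | $-1/3$ | $3$ |

The function $f_0$ has mean zero under $\mu$, so its order is at least 1. Since $f_1=(10z_1-1)(10z_2-1)/27$, its order is at least 2. For $J\subseteq[w]$, let $f_J(z)$ be the product of $f_1$ over the pairs in $J$ and $f_0$ over the other pairs. Then $f_J$ has order at least $w+|J|$.

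First consider the inputs with $G=1$. Let $\nu$ make each pair independently single with probability $0.9$ and double with probability $0.1$. Under these probabilities $f_0$ and $f_1$ are orthonormal. So the $f_J$ form an orthonormal basis, under $\nu$, of the functions on $\{\text{single},\text{double}\}^w$.

Let $A$ be the event $\mathrm{dbl}\le0.06w$ in this space, and expand $1_A=\sum_Jc_Jf_J$. Hoeffding's inequality gives $\nu(A)\le\exp(-2\cdot0.04^2w)=\exp(-128j)$. Since $|f_J|\le3^{|J|}$, we have $|c_J|\le3^{|J|}\nu(A)$. Now define, on the whole cube,
$$\psi=\sum_{|J|>4j}c_Jf_J.$$
Its order is at least $w+4j+1$. When $G(z)=1$,
$$|\psi(z)-1_A(z)|\le\nu(A)\sum_{|J|\le4j}9^{|J|}\le\exp(-128j)\,(9\mathrm e\cdot10^4)^{4j}\le\exp(-78j)\le\delta. \tag{1}$$

Next consider a general $z$. Both $f=f_0$ and $f=f_1$ satisfy
$$f(\text{empty})=-\theta\left(\tfrac{18}{19}f(\text{single})+\tfrac1{19}f(\text{double})\right).$$
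Make each empty pair of $z$ independently single with probability $18/19$ and double otherwise. Let $\bar\psi(z)$ be the expectation of $\psi$ at the resulting point. By linearity,
$$\psi(z)=(-\theta)^{\mathrm{emp}(z)}\,\bar\psi(z).$$
By (1), $\bar\psi$ takes values in $[-\delta,1+\delta]$. If $z\in A^*$, the resulting point has at most $0.059w+2\le0.06w$ double pairs. Hence $\bar\psi\ge1-\delta$ on $A^*$.

It remains to correct the factor $(-\theta)^{\mathrm{emp}(z)}$. Let $Q$ be the polynomial of degree at most $j$ with $Q(i)=(-\theta)^{-i}$ for $i=0,1,2$ and $Q(i)=0$ for $3\le i\le j$. Put
$$\phi(z)=Q(\mathrm{emp}(z))\,\psi(z).$$
Since $\mathrm{emp}$ is a polynomial of degree 2, the order of $\phi$ is at least $w+2j+1$.

Let $i=\mathrm{emp}(z)$. If $i\le2$ then $\phi(z)=\bar\psi(z)$. If $3\le i\le j$ then $\phi(z)=0$. If $i>j$, Lagrange interpolation gives
$$|Q(i)|\le\sum_{a=0}^2\theta^{-a}\binom ia\binom{i-a-1}{j-a}\le24\,i^2\,2^i.$$
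In this case $|\phi(z)|\le48i^2(38/81)^i\le2^{-i}\le\delta$, because $38/81<1/2$ and $j$ is large. This proves the claim. ◀

### 3.3 The Distribution

**Proof of Proposition 6.** For part 1, a pair is non-empty with probability $2p-p^2$. By monotonicity and concavity this is at least $0.19(1-2\eta)$. For large $j$ we have $(1-2\eta)^w\ge1/2$, so each copy of $G$ is true with probability at least $\rho/2$. Therefore $\Pr[F=0]\le\exp(-j/2)\le\eta/2$.

For part 2, let $\xi$ be the random variable that equals $1/\delta$ with probability $\delta/(1+2\delta)$, and equals $-1/(1+\delta)$ otherwise. Then $\mathbf E[\xi]=0$. For both values of $\xi$, Claim 7 shows that $1+\xi\phi$ is non-negative and has mean 1 under $\mu$.

To sample from $\pi$, draw $\xi$ once. Then draw $z^1,\dots,z^M$ independently, each with density $1+\xi\phi$ relative to $\mu$. The density of $\pi$ is
$$\mathbf E_\xi\prod_{i=1}^M\bigl(1+\xi\phi(z^i)\bigr)=1+\sum_{V\subseteq[M],\ |V|\ge2}\mathbf E\bigl[\xi^{|V|}\bigr]\prod_{i\in V}\phi(z^i).$$
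Each term of the sum has order at least $2(w+2j+1)>t$. So $\pi$ agrees with $\mu$ on every $t$ coordinates.

Now condition on $\xi=-1/(1+\delta)$, which excludes an event of probability at most $\delta$. The density of one block $z$ is then at most 2 everywhere, and at most $2\delta$ on $A^*$. Moreover,
$$\Pr_e[G(z\vee e)=1]\le(2\eta)^{\mathrm{emp}(z)}.$$

The weights $\mu(z)(2\eta)^{\mathrm{emp}(z)}$ form a product measure, in which the three types of pair have weights $1.62\eta$, $0.18$ and $0.01$. Its total mass is at most $\rho(1+9\eta)^w\le2\rho$. After normalization, a pair is empty with probability at most $9\eta$ and double with probability at most $1/19$. By the union bound and Hoeffding's inequality, the normalized mass outside $A^*$ is at most
$$(9\eta w)^3+\exp(-2\cdot0.006^2w)\le(9\eta w)^3+\delta.$$
Thus one block satisfies $G(z\vee e)=1$ with probability at most
$$2\rho\left(2\delta+2(9\eta w)^3+2\delta\right)=O(j^3\eta^3)\,\rho.$$
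Summing over the $M$ blocks gives $\Pr[F(z\vee e)=1]\le\delta+O(j^4\eta^3)$. For large $j$ this is at most $\eta^2/100$. ◀

From now on $j$ is fixed. For $u\in\mathbf Z_{10}^K$, let $z(u)$ be the indicator vector of the zero coordinates of $u$. Define the predicate $P^*$ by
$$P^*(u)=1\iff\Pr_{e\leftarrow\mu_\eta}[F(z(u)\vee e)=1]\le\eta/8.$$
So $\sigma$ satisfies a constraint $C$ exactly when $\Pr_e[F(\chi(\sigma)|_C\vee e)=1]\le\eta/8$. Put $\kappa=w+j$.

▶ **Proposition 8.** *Assumption 4 applies to $P^*$ with $\zeta=1-\eta/8$ and $N^{\kappa+1}$ constraints.*

**Proof.** Draw $z\leftarrow\pi$. Set $u_i=0$ where $z_i=1$, and choose the other $u_i$ independently and uniformly among the non-zero symbols. Then $u$ is $t$-wise uniform. By Markov's inequality,
$$\Pr[P^*(u)=0]\le\frac{\eta^2/100}{\eta/8}<\frac\eta8.$$
Finally, $\kappa+1=40001j+1\le(1/2-10^{-5})t$ for $j\ge6$. ◀

## 4 Hardness of Learning

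In this section we prove Theorem 1. Section 4.1 defines a layered monotone network, and Section 4.2 converts it into examples. Section 4.3 shows how to plant any prescribed output in the network. Section 4.4 shows that a fast learner would detect the planting.

### 4.1 The Network

Define $\tau\in(0,1)$ by $\kappa=w^{1+\tau}$, and let $c=\tau/4$. Given $d$ and $\alpha$, fix $k$ so large that Assumption 5 applies and $\kappa'=\lfloor\beta k\rfloor-1$ satisfies
$$2\le k^{1-\tau/(8d)}\le\kappa'\le k.$$

All asymptotic notation below refers to an integer $h\to\infty$. Put
$$\lambda=w^h,\qquad g=\lfloor\log_k\lambda^2\rfloor,\qquad H=h+(d-1)g,$$
$$B=\lambda^{2d+1},\qquad b=\lceil2\log B\rceil,\qquad R=4^kB.$$
Note that $H=O(\log\lambda)$. Let $N_1=2^\lambda$. Let $N_{\ell+1}=N_\ell^{\kappa}$ for $\ell\le h$, and $N_{\ell+1}=N_\ell^{\kappa'}$ for $h<\ell\le H$. Finally let $m=2N_{H+1}$.

We have $\log N_{H+1}=\lambda^{2+\tau}(\kappa')^{(d-1)g}$ and $\lambda^2/k\le k^g\le\lambda^2$. Hence
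$$\Omega(\lambda^{2d+3\tau/4})\le\log m\le1+\lambda^{2d+\tau}. \tag{2}$$

A *network* has $H$ layers. The input of layer $\ell$ is a boolean vector $v$ indexed by the atoms on $N_\ell$ variables.

- Layers $1,\dots,h$ are *stretching layers*, with alphabet $\mathbf Z_{10}$. Each gate holds a constraint $C$ of arity $K$ and outputs $F(v|_C)$.
- Layers $h+1,\dots,H$ are *clause layers*, with alphabet $\mathbf Z_2$. Each gate holds $R$ clauses of arity $k$. It outputs 0 exactly when $v$ vanishes on all atoms of one of these clauses.

Layer $H$ has $m$ gates, which give the output of the network. For $\ell\ne h,H$, layer $\ell$ has one gate for each input of layer $\ell+1$. Each input of layer $h+1$ is computed by a fixed *cleaning gate*, which is an OR of $2^b$ ANDs of $b$ gates of layer $h$ each. Every gate of layer $h$ is used once, so that layer has $b2^b\cdot2N_{h+1}$ gates.

In a *random* layer, all constraints are independent and uniform. Layer $\ell$ holds at most $\lambda^{O(1)}N_{\ell+1}$ constraints, and the whole network has size $\mathrm{poly}(m)$.

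### 4.2 From Networks to Examples

Call an assignment $\sigma\in\mathbf Z_{10}^{N_1}$ *consistent* with a network if, on input $\chi(\sigma)$, every clause layer other than the last outputs a vector of the form $\chi(\sigma')$.

▶ **Proposition 9.** *There are an integer $n$ with $\lambda\le\log n=O(\lambda^2\log\lambda)$ and a $\mathrm{poly}(m)$-time map from networks to points $x^1,\dots,x^m\in\{0,1\}^n$ with the following property. For every $\sigma$ there is a read-once formula $\Phi_\sigma$ of depth $d$, with at most $n^\alpha$ literals, such that whenever $\sigma$ is consistent with the network and the output on $\chi(\sigma)$ is $y$,*
$$\Phi_\sigma(x^i)=1-y_i\qquad\text{for all }i\in[m].$$
*For $d=2$, $\Phi_\sigma$ is a monotone DNF formula.*

**Proof.** We first express the condition that a cleaning gate outputs 0. As a function of the input of the network, such a gate is monotone of width $bw^h=b\lambda$. Let $U$ be the set of all $(b\lambda)$-tuples of atoms of layer 1. Then $\log|U|=O(\lambda^2\log\lambda)$.

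Let $S_\sigma\subseteq U$ consist of the tuples of true atoms. For a given cleaning gate, let $X\subseteq U$ consist of the tuples that make it output 1 when exactly their atoms are set to 1. By monotonicity and the width bound, the gate outputs 0 on $\chi(\sigma)$ if and only if $X\cap S_\sigma=\emptyset$. Encode the gate by a block of bits $(x_u)_{u\in U}$, with $x_u=1$ exactly when $u\notin X$. The condition becomes
$$\bigwedge_{u\in S_\sigma}x_u. \tag{3}$$
The block depends only on the network, and the conjunction depends only on $\sigma$.

Next split the clause layers into $d-1$ groups of $g$ consecutive layers. That a clause gate outputs 0 is an OR of $R$ ANDs of $k$ conditions, each saying that an input is 0. Apply the distributive law through one group. Then the condition that a top gate of the group outputs 0 becomes an OR of
$$R^{1+k+\dots+k^{g-1}}\le R^{k^g}$$
ANDs of $k^g$ conditions, each saying that an input of the group is 0. We keep all repetitions, so the shape of this expression depends neither on the gate nor on the network.

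In the lowest group, replace each condition by a copy of (3) on a new block of variables. Merging adjacent ANDs gives a monotone read-once DNF formula.

In a higher group, consistency implies that input $(i,a)$ is 0 if and only if input $(i,1-a)$ is not 0. So replace the condition on $(i,a)$ by the negation of the formula already built for $(i,1-a)$, again on new variables. After negations are pushed to the leaves, this formula has an AND on top, which merges with the AND above it. Each higher group therefore adds one to the depth.

We obtain a read-once formula $\Phi_\sigma$ of depth $d$. The point $x^i$ is formed by expanding the $i$th output gate in this way and writing, in each block, the encoding of the cleaning gate reached there. The number $n_0$ of variables satisfies
$$|U|\le n_0\le|U|\,\bigl(k^gR^{k^g}\bigr)^{d-1}=2^{O(\lambda^2\log\lambda)}.$$
Pad with unused variables up to $n=n_0^{\lceil1/\alpha\rceil}$. Each set $X$ is found by evaluating the network $|U|$ times, and $n\le m$ by (2). So the map takes time $\mathrm{poly}(m)$. ◀

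### 4.3 Planting an Output

An *instance for layer $\ell$* has $N_\ell$ variables and $N_\ell N_{\ell+1}$ constraints. Its predicate is $P^*$ for a stretching layer and $k$-SAT for a clause layer. It has at least $2^{\lambda/2}$ times as many constraints as the layer holds.

Call an instance of $P^*$ *spread* if no variable occurs in more than a $2K/N_\ell$ fraction of its constraints. A pair $(I,\sigma)$ is *admissible* for layer $\ell$ in the following cases.

- For a stretching layer, $I$ is spread and $\sigma$ satisfies at least a $1-\eta/8$ fraction of $I$.
- For a clause layer, $\sigma$ satisfies all of $I$.

Given $I$ and a *target* vector $y$ with one bit per gate, the layer $\mathsf{Plant}(I,y)$ is sampled as follows. In a stretching layer, the gates with target 0 draw their constraints from $I$, uniformly without replacement. In a clause layer, the gates with target 1 do so. All other gates receive fresh uniform constraints.

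Say that a random vector $v$ is an *$\varepsilon$-copy* of a fixed vector $y$ if it can be coupled with $e\leftarrow\mu_\eta$ so that, except with probability $\varepsilon$, we have $v_i=y_i$ for every $i$ with $e_i=0$. The next claim shows that a stretching layer does not increase the noise rate $\eta$.

▶ **Claim 10.** *Let $(I,\sigma)$ be admissible for a stretching layer with $N$ variables. Let $v$ be an $\varepsilon$-copy of $\chi(\sigma)$, independent of $\mathsf{Plant}(I,y)$. Then the output of $\mathsf{Plant}(I,y)$ on $v$ is an $(\varepsilon+O(1/N))$-copy of $y$.*

**Proof.** Call $v$ *good* if it has at least $(1-2\eta)N$ ones, and $F(v|_C)=1$ for at most an $\eta/2$ fraction of the constraints $C$ of $I$. We first show that $v$ is good except with probability $\varepsilon+O(1/N)$.

Write $\chi=\chi(\sigma)$. Except with probability $\varepsilon$,
$$\chi\wedge\neg e\ \le\ v\ \le\ \chi\vee e.$$
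The vector $\chi$ has $N$ ones. By Chebyshev's inequality, $\chi\wedge\neg e$ has at least $(1-2\eta)N$ ones except with probability $O(1/N)$.

Let $r(e)$ be the fraction of constraints $C$ of $I$ with $F((\chi\vee e)|_C)=1$. By admissibility and the definition of $P^*$, we have $\mathbf E[r]\le\eta/8+\eta/8$. Since $I$ is spread, changing one of the $10N$ bits of $e$ changes $r$ by at most $2K/N$. The Efron–Stein inequality gives $\mathrm{Var}[r]=O(1/N)$. So $r\le\eta/2$ except with probability $O(1/N)$. As $F$ is monotone, the bound on the probability that $v$ is good follows.

Now fix a good $v$ and sample the gates one at a time. When a gate with target 0 is sampled, at least half of $I$ is unused. So this gate outputs 1 with conditional probability at most $\eta$.

A gate with target 1 receives a fresh constraint. This is within statistical distance $K^2/N$ of $K$ independent uniform atoms. The values of $v$ on such atoms follow $\mu_p$ with $p\ge(1-2\eta)/10$. By Proposition 6, the gate outputs 0 with probability at most $\eta/2+K^2/N\le\eta$.

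Thus each gate misses its target with probability at most $\eta$, whatever the earlier gates did. Coupling one coordinate at a time, we can dominate the error indicators by a vector $e'\leftarrow\mu_\eta$. For $v$ that is not good, draw $e'$ independently. Then $e'$ has distribution $\mu_\eta$ overall, which proves the claim. ◀

Let $y\in\{0,1\}^m$, and let $(I_\ell,\sigma_\ell)$ be admissible for each layer $\ell$. Define targets as follows.

- Layer $H$ has target $y^H=y$.
- For $\ell\ne h,H$, layer $\ell$ has target $y^\ell=\chi(\sigma_{\ell+1})$.
- In $y^h$, each gate has as target the bit of $\chi(\sigma_{h+1})$ that belongs to its cleaning gate.

The *planted network* has the independent layers $\mathsf{Plant}(I_\ell,y^\ell)$.

▶ **Proposition 11.** *With probability $1-o(1)$, the assignment $\sigma_1$ is consistent with the planted network, and the output on $\chi(\sigma_1)$ is $y$. The bound is uniform over $y$ and the admissible pairs.*

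**Proof.** The input $\chi(\sigma_1)$ is a 0-copy of itself. Applying Claim 10 $h$ times shows that the output of layer $h$ is an $O(h/N_1)$-copy of $y^h$. Let $e\leftarrow\mu_\eta$ be the coupled vector, and note that $\eta\le1/10$. We discard the event, of probability $o(1)$, that the coupling fails.

A cleaning gate that should output 1 can err only if each of its ANDs meets the support of $e$. This has probability at most
$$(1-0.9^b)^{2^b}\le\exp(-1.8^b)\le\exp(-B).$$
By (2) and the union bound, with probability $1-o(1)$ no such gate errs.

A cleaning gate that should output 0 can err only if one of its ANDs lies inside the support of $e$. This has probability at most $(2\eta)^b=o(1)$. By Markov's inequality, with probability $1-o(1)$ at most a quarter of these gates err. So with probability $1-o(1)$, the input $v$ of layer $\ell=h+1$ satisfies
$$v\ge\chi(\sigma_\ell)\quad\text{and}\quad v\text{ has at least }3N_\ell/4\text{ zeros}. \tag{4}$$

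Consider any clause layer $\ell$ whose input satisfies (4). Every clause of $I_\ell$ contains a true atom, so all gates with target 1 output 1. The zeros of $v$ lie on distinct variables. Hence $v$ vanishes on a fresh clause with probability at least
$$\left(\frac{3N_\ell/4-k}{2N_\ell}\right)^k\ge4^{-k}.$$
A gate with target 0 therefore errs with probability at most $(1-4^{-k})^R\le\exp(-B)$. So the layer outputs exactly its target, except with probability $m\exp(-B)$.

For $\ell<H$ this target is $\chi(\sigma_{\ell+1})$, which satisfies (4) for the next layer. Since $Hm\exp(-B)=o(1)$, the proposition follows by induction. ◀

### 4.4 The Hardness Result

The assumptions enter only through the following claim. A *test* is a distribution over circuits of size $\mathrm{poly}(m)$ that take a layer as input.

▶ **Claim 12.** *Suppose Assumptions 4 and 5 hold and $h$ is large. For every layer $\ell$, target $y$ and test $\mathcal T$, there is an admissible pair $(I,\sigma)$ such that*
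$$\Pr[\mathcal T\text{ accepts }\mathsf{Plant}(I,y)]\le\Pr[\mathcal T\text{ accepts a random layer}]+1/\lambda.$$

**Proof.** Denote the two probabilities by $a(I)$ and $a_0$. If $I$ is random, then $\mathsf{Plant}(I,y)$ is a random layer. So $\mathbf E_I[a(I)]=a_0$.

We next bound the variance. Suppose $\mathsf{Plant}$ draws $u$ constraints from $I$, and let $L=\lfloor2^{\lambda/2}\rfloor$. The draw can be made by permuting $I$ at random and taking one of the first $L$ blocks of length $u$, chosen uniformly. For a fixed permutation and random $I$, the acceptance probability is an average of $L$ independent $[0,1]$-valued variables of mean $a_0$. Averaging over permutations cannot increase the variance. Hence $\mathrm{Var}_I[a(I)]\le1/L$, and a random $I$ satisfies
$$a(I)\le a_0+1/(4\lambda)$$
with probability $1-o(1)$. By the Chernoff bound, a random instance for a stretching layer is also spread with probability $1-o(1)$.

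Suppose that $a(I)>a_0+1/\lambda$ for all admissible pairs. There are $2^{\mathrm{poly}(m)}$ instances. By Hoeffding's inequality and the union bound, as in [1], we can fix $\mathrm{poly}(m)$ outcomes of the random choices of $\mathsf{Plant}$ and $\mathcal T$ whose average estimates $a(I)$ within $1/(4\lambda)$ for every $I$.

Consider the circuit that outputs 1 when this estimate is at most $a_0+1/(2\lambda)$ and, for a stretching layer, $I$ is spread. It outputs 1 on a random instance with probability $1-o(1)$. For a stretching layer it outputs 0 on every instance of value at least $1-\eta/8$. For a clause layer it outputs 0 on every satisfiable instance. So it is a refuter.

By (2) and $N_\ell\ge2^\lambda$, its size is $\mathrm{poly}(m)\le2^{(\log N_\ell)^{2d+1}}$. For a stretching layer the instance has $N_\ell^{\kappa+1}$ constraints, contradicting Assumption 4 by Proposition 8. For a clause layer it has $N_\ell^{\kappa'+1}\le N_\ell^{\beta k}$ clauses, contradicting Assumption 5. ◀

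Suppose now that an algorithm $\mathcal L$ weakly learns the class in Theorem 1 in time $T=2^{(\log n)^{d+c}}$. We use it as follows.

---

**Algorithm 1:** Testing a network.

**Input:** a network and a vector $y\in\{0,1\}^m$.

**Output:** accept or reject.

1. Compute $x^1,\dots,x^m$ as in Proposition 9.
2. Run $\mathcal L$, answering each request by $(x^i,1-y_i)$ for an independent uniform $i\in[m]$. Let $f'$ be its hypothesis.
3. Accept if $f'(x^i)\ne1-y_i$ for at most a $1/2-1/T$ fraction of the indices $i$.

**End Algorithm**

---

**Proof of Theorem 1.** For the $n$ of Proposition 9, we have $\log T\le\lambda^{2d+\tau/2+o(1)}$. By (2), $T^4\le m$ for large $h$. In particular, Algorithm 1 runs in time $\mathrm{poly}(m)$.

First fix any network and let $y$ be uniform. The learner sees at most $T$ bits of $y$. Given its view, each remaining index is an error independently with probability $1/2$. By Hoeffding's inequality, Algorithm 1 accepts with probability at most $\exp(-\Omega(m/T^2))=o(1)$. By averaging, we can fix $y$ so that it accepts with probability $o(1)$ when all layers are random.

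Now replace the random layers by planted ones, in the order $\ell=H,H-1,\dots,1$. When we reach layer $\ell$, its target $y^\ell$ is already determined by $y$ or by $\sigma_{\ell+1}$. Let $\mathcal T$ be the test that takes layer $\ell$, samples the planted layers above it and random layers below it, and runs Algorithm 1. Claim 12 supplies an admissible pair $(I_\ell,\sigma_\ell)$ for which planting raises the acceptance probability by at most $1/\lambda$.

After all $H$ steps, Algorithm 1 accepts the planted network with probability at most
$$o(1)+H/\lambda=o(1).$$

On the other hand, by Propositions 9 and 11, with probability $1-o(1)$ the planted network satisfies $\Phi_{\sigma_1}(x^i)=1-y_i$ for all $i$. In that event, $\mathcal L$ receives independent examples labelled by a formula of the class, so it succeeds with probability at least $2/3$. Hence Algorithm 1 accepts with probability at least $2/3-o(1)$. This contradiction proves the theorem. ◀
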